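# Optimizing data flows with piecewise linear bids to within a fraction of one stride's cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a data analysis flow runs on several clouds, providers bid on each of its $N$ stages with functions that trade time delay against monetary cost. The user wants the combination that saves the most against a non-increasing budget function. Existing approximation schemes lose an $\epsilon$ fraction of the total cost, so their error grows with the flow. For piecewise linear bids with $n$ segments, integer breakpoints and positive costs, we give (i) a deterministic $\tilde O(n/\epsilon^{O(1)})$-time algorithm that loses at most $\epsilon$ times the cost of the *single most expensive stage* of the optimum; (ii) a randomized algorithm with the same guarantee and time $\tilde O(n+N/\epsilon^2)$ for concave budget functions; and (iii) a randomized $\tilde O(n+N/\epsilon^2)$-time algorithm for all non-increasing budget functions that loses at most $\epsilon$ times the $\ell_4$ norm of the optimal stage costs. Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the largest input number.

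**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

Large analysis tasks are commonly executed stage by stage on rented machines. A provider can finish a stage, or *stride*, sooner by assigning more machines to it, so its offer is a curve in the delay-cost plane. The user supplies a non-increasing function $u(d)$, the highest acceptable payment for total delay $d$. Tsamoura, Gounaris and Tsichlas [15] posed the problem of choosing one offered point for each of $N$ strides so as to maximize the *user satisfaction* $u(d)-c$, where $c$ is the total cost. Their main theorem gives, in pseudo-polynomial time, a solution of cost $(1+\epsilon)c^\star+N\epsilon'$. Here $c^\star$ is the cost of the optimum and $\epsilon'$ is a sampling step.

With point bids and a single deadline, this is the minimum-cost multiple-choice knapsack problem. The best bound that we know to be stated for that problem is a loss of $\epsilon c^\star$ in time $\tilde O(n+N/\epsilon^2)$ [2]. Such a loss is large on a long flow. If there are more than $1/\epsilon$ strides of equal cost, it exceeds the price of an entire stride. Reducing it to an $\epsilon$ fraction of one stride by running the scheme more accurately takes time cubic in $N$.

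We show that, for piecewise linear bids with integer breakpoints and positive costs, errors need not accumulate over the strides. Let $c^\star_{\max}$ be the largest stride cost in the optimum, and let $\|c^\star\|_4$ be the $\ell_4$ norm of its stride costs. Then $c^\star_{\max}\le\|c^\star\|_4\le c^\star$, and for equal stride costs the three quantities are in the ratio $1:N^{1/4}:N$.

Our main result, Theorem 2, achieves loss $\epsilon c^\star_{\max}$ for every non-increasing $u$. It is deterministic and takes near-linear time for fixed $\epsilon$. Its exponent of $1/\epsilon$ is a large constant, so we also give two randomized algorithms that keep the running time of [2]. One loses $\epsilon c^\star_{\max}$ when $u$ is concave (Theorem 1). The other loses $\epsilon\|c^\star\|_4$ for every non-increasing $u$ (Theorem 3).

Sec. 2 collects the background and Sec. 3 sets up the problem. Concave and arbitrary user functions are treated in Sec. 4 and 5. Sec. 6 compares the bounds, Sec. 7 covers related work, and Sec. 8 concludes.

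## 2. BACKGROUND

Mariposa's greedy algorithm [14, 11] merges the edges of the strides' convex Pareto curves by slope. This yields a sequence of *greedy solutions*, running from a fastest solution to a cheapest one along the convex Pareto curve of the flow. Two consecutive greedy solutions differ in one stride. For some $\lambda>0$, every point of both minimizes $c+\lambda d$ within its stride.

We use three published results.

- *Lev's theorem* [10, Corollary 1]. Let $A_1,\dots,A_k\subseteq[0,l]$ be sets of at least $q\ge3$ integers each, none contained in an arithmetic progression of difference greater than 1. If $k\ge2\lceil(l-1)/(q-2)\rceil$, then $A_1+\dots+A_k$ contains all integers of an interval of length $k(q-1)$ with integer ends.
- *Hoeffding's inequality* [9]. A sum of independent variables with ranges $[-b_i,b_i]$ deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(2\sum b_i^2))$. For equal $b_i$, this also holds when sampling without replacement.
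- *Dirichlet's theorem.* For every real $\xi$ and integer $Z\ge1$, there are integers $p$ and $1\le q\le Z$ with $|q\xi-p|<1/Z$.

The next two lemmas are standard (cf. [1] and [7, 17]).

**LEMMA 1.** *Take finitely many segments in the delay-cost plane, each with a marked point and with endpoints whose costs differ by at most 1. Take also a laminar family of sets of these segments. The marks can be moved to endpoints so that their total delay does not increase, and their total cost changes by at most 1, both overall and within each set of the family.*

PROOF. Move each mark on a segment of constant cost to the faster endpoint. Add the set of all segments to the family, and treat the sets from smallest to largest. While the current set has two interior marks, move them with opposite cost changes, in a direction that does not increase the total delay, until one reaches an endpoint. Finally, move the last interior mark to its faster endpoint. The cost of a set is unchanged until it has been treated, and afterwards only one of its marks moves. □

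**LEMMA 2.** *Let $\Lambda$ be a positive integer. Integers in $[-\Lambda,\Lambda]$ with sum $T$ can be split into zero-sum groups of at most $2\Lambda$ terms and a remainder of at most $2\Lambda+|T|$ terms. The remainder is empty if $T=0$.*

PROOF. Zeros form groups on their own. List the other terms, taking a positive term when the partial sum is at most 0 and a negative one otherwise. The partial sums, including the initial 0, lie in $(-\Lambda,\Lambda]$. So within $2\Lambda$ steps, either one repeats or we get stuck. A repetition gives a group, which we remove before starting again. If we get stuck without a repetition, then $|T|$ is at least the absolute partial sum plus the number of unused terms. Both claims follow. □

## 3. PROBLEM FORMULATION

The bids for stride $i$ consist of $n_i\ge1$ closed non-increasing segments in total, where single points are allowed, and $n=\sum n_i$. The endpoints are integral, with delays in $[0,U]$ and costs in $[1,U]$. A *solution* $x$ picks one bid point $x_i$ in each stride, and $x_J$ is its restriction to a set $J$ of strides. Functions of points, such as the delay $d$ and the cost $c$, extend to partial solutions by summation.

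The user function $u$ is non-increasing, may take the value $-\infty$, and is evaluated in unit time. Let $s^\star$ maximize $u(d(x))-c(x)$; our proofs apply equally to any fixed solution in its place. The *loss* of a solution is the amount by which its satisfaction falls short of that of $s^\star$. We take $0<\epsilon\le1$, and $\tilde O$ hides factors polylogarithmic in $n$, $U$ and $1/\epsilon$. Partial solutions are stored through pointers.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $N=2^H$ | Number of strides after padding |
| $X_i$ | Normalized bid points of stride $i$, with costs in $[0,L]$ |
| $\hat s$, $t$ | Discretized optimum and its delay |
| $F$ | Least cost of a normalized solution with delay at most $t$ |
| $a,a'$ | Consecutive greedy solutions with $d(a)\le t\le d(a')$ |
| $\sigma,r,\nu$ | Shift, excess and movement relative to $a$ |

**Normalization.** Add strides with the single point $(0,0)$ until $N=2^H\ge2$. Let $L\ge100$ be an integer and put $Q=NUL$. Replace each segment of constant cost by its fastest point. Then compute the lower envelope of each stride, viewing delay as a function of cost. This gives $\tilde O(n_i)$ pieces in $\tilde O(n_i)$ time [8].

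Divide each original segment into $Q$ equal parts, and move every envelope point to the nearest division point on its faster side. Each piece becomes a *run* of equally spaced points, which we store implicitly. Passing to the envelope and then to the runs turns $s^\star$ into a solution $\hat s$ with no larger delay. Each stride cost grows by at most $1/(NL)$.

For every power of two $C\le2NU$, delete the points of cost above $C$ and multiply the costs and $u$ by $L/C$. Call the resulting sets $X_i$, and skip $C$ if one of them is empty. We solve each of these instances and return the best result in the original units.

For the analysis, let $C$ be the least power of two that is at least the relevant norm ($\ell_\infty$ or $\ell_4$) of the stride costs of $\hat s$. Then $\hat s$ survives, and $C$ lies between 1 and four times the same norm for $s^\star$. Say that an algorithm has *error $E$* if its normalized satisfaction is at least that of $\hat s$ minus $E$. Its loss is then at most $(E+1)C/L$. Taking
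$$L=\max\{100,\lceil4(E+1)/\epsilon\rceil\}\tag{1}$$
bounds the loss by $\epsilon$ times the norm.

A *cell* of width $h$ is an interval $[kh,(k+1)h)$ on the cost axis, possibly after a translation of that axis. Consecutive points of a run differ in cost by at most $1/N$. The envelope pieces have cost ranges with disjoint interiors, and a run exceeds the range of its piece by at most $1/N$. So for $h\ge1/N$, a run occupies consecutive cells, all but $O(1)$ of which lie inside the range of its piece. Hence we can count the cells occupied by $X_i$ in time $\tilde O(n_i)$. If there are $q$ of them, we can find the first and last point of every run in every cell in time $\tilde O(n_i+q)$. The same holds after restricting each run to $O(1)$ contiguous parts.

**A minimal solution.** Let $t=d(\hat s)$, and let $F\le c(\hat s)$ be the least cost of a normalized solution with delay at most $t$. Our algorithms always consider the $\tilde O(n)$ greedy solutions. If $t$ is at least the delay of the last one, that solution has error 0. So assume $d(a)\le t\le d(a')$ for consecutive greedy solutions $a,a'$ with multiplier $\lambda$. For $p\in X_i$, define the *shift*, *excess* and *movement* by
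$$\sigma(p)=c(p)-c(a_i),\qquad r(p)=\sigma(p)+\lambda(d(p)-d(a_i))\ge0,\qquad\nu(p)=|\sigma(p)|.$$
Put $\ell=c(a)-\lambda(t-d(a))$. A solution $z$ has $d(z)\le t$ exactly when $r(z)\le c(z)-\ell$. Therefore
$$c(a)-L\le c(a')\le\ell\le F\le c(a),$$
and $\gamma=F-\ell$ lies in $[0,L]$. Call $z$ *good* if $d(z)\le t$ and $c(z)\le F+5$. Then:

- **(G1)** A good solution has $r(z)\le\gamma+5$ and $|\sigma(z)|\le L$.
- **(G2)** If $r(z)\le\gamma+1$ and $F+1\le c(z)\le F+5$, then $z$ is good.

From now on, $x$ denotes a good solution of *minimum movement*. It is used only in the analysis.

## 4. CONCAVE USER FUNCTIONS

Our first algorithm, Budgeted Adaptive Grids (BAG), handles one pair $a,a'$. It is a dynamic program on a random tree, in which every node uses the finest grid that fits a fixed table size. If many nodes are forced to use coarse grids, their partial solutions are plentiful enough to assemble a good solution with less movement than $x$, which is impossible.

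We identify a tree node with the set of strides below it. For parameters $G$ and $D$, the *weight* of a point is
$$w(p)=r(p)/G+\nu(p)/D+1/N.$$
Put $R_j=\lceil6L\sqrt{2^jH}\rceil$. Fig. 1 gives the steps.

```
1: Assign the strides to the leaves of a complete binary tree by a
   uniformly random permutation.
2: for all powers of two G ≤ 4L and D ≤ 2NL do
3:   for each node v, in order of height j do
4:     The candidates are the points of X_i if v is leaf i. Otherwise
       they are all unions of one kept partial solution per child.
5:     Discard the candidates with |σ| > R_j or w > 12.
6:     Put candidates with equal ⌊log_{1+1/H}(Nw)⌋ in one class.
7:     For each class, find the least step h in {1, 1/2, ..., 1/N} for
       which its shifts occupy at most 4R_j cells [kh,(k+1)h).
8:     Keep a fastest member of the class in each occupied cell.
9: return all solutions kept at the root.
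```
**Figure 1: The steps of BAG.** In line 7, $h=1$ always qualifies.

For the analysis, let $G$ and $D$ be the least powers of two that are at least $\gamma+5$ and $\max\{1,\nu(x)\}$, respectively. Then $w(x)\le3$.

**LEMMA 3.** *Fix a height $j$ and a step $h>1/N$. Fewer than $3000/h$ nodes $v$ of height $j$ have a class with step $h$ whose members all have weight at most $4w(x_v)$.*

PROOF. Suppose otherwise. Put $k=2/h$, $R=R_j$ and $\alpha=1/125$. Among these nodes, choose the $k$ with the smallest $w(x_v)$. Their values $w(x_v)$ sum to at most $1/500$. A *selection* takes one member of the class in each chosen node. Every selection has weight at most $\alpha$, hence excess at most $\alpha G$ and movement at most $\alpha D$.

Since $h$ is least, each of the classes occupies more than $4R$ cells of width $1/k$. Let $A_v$ consist of the numbers $\lfloor k\sigma(y)\rfloor$ and $\lfloor k\sigma(y)\rfloor+1$ for the members $y$ of the class at $v$. This set lies in $[-kR,kR+1]$, has at least $4R+2$ elements, and contains two consecutive integers. Lev's theorem applies with $l=2kR+1$ and $q=4R+2$, because $k$ is even.

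If $e\in\sum_vA_v$, then some selection has shift within 1 of $e/k$. So there is an interval $I$ of length $4R$, every point of which is within 2 of the shift of a selection. In particular, $I\subseteq[-\alpha D-2,\alpha D+2]$. Thus $\alpha D\ge2R-2\ge10L$, which gives $D>1$ and $\nu(x)>D/2$. The midpoint $y_0$ of $I$ satisfies $|y_0|\le\alpha D+2-2R$, so $\tau=F+3-c(a)-y_0$ satisfies $|\tau|\le\alpha D$.

By (G1), the strides of $x$ with positive shift have total movement at least $D/4-L/2$, and so do those with negative shift. Outside the chosen nodes, each sign still has movement at least $D/4-2\alpha D\ge D/5$. Sort these outside strides with the sign of $\tau$ by increasing $r(x_i)/\nu(x_i)$, and take the shortest prefix $J$ with $\nu(x_J)\ge|\tau|$. Then
$$|\sigma(x_J)-\tau|\le L,\qquad\nu(x_J)\le2\alpha D,\qquad r(x_J)\le\frac{2\alpha D}{D/5}\,r(x)\le10\alpha G.$$

The number $F+3-c(a)-\sigma(x_J)$ lies in $I$. Take a selection whose shift is within 2 of it. Let $z$ use this selection in the chosen nodes, $x$ on $J$, and $a$ elsewhere. Then $F+1\le c(z)\le F+5$ and
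$$r(z)\le11\alpha G\le22\alpha(\gamma+5)\le\gamma+1.$$
So $z$ is good by (G2). But $\nu(z)\le3\alpha D<\nu(x)$, a contradiction. □

**LEMMA 4.** *If $L\ge3001H^2$, then with probability at least $0.99$, BAG returns a solution of delay at most $t$ and cost at most $F+5+3001H(H+1)$.*

PROOF. The solution $x$ does not depend on the permutation, and $|\sigma(x)|\le L$. By Hoeffding's inequality, every node $v$ of every height $j$ has $|\sigma(x_v)|\le L+4L\sqrt{2^jH}$, except with probability $4Ne^{-8H}<0.01$. Assume that this holds.

Put $y_v=x_v$ at a leaf. Let $\bar y_v$ be the kept member of the class and cell of $y_v$. At an internal node, let $y_v$ be the union of the two children's $\bar y$. We show by induction that, at height $j$,
$$d(y_v)\le d(x_v),\qquad w(y_v)\le(1+1/H)^jw(x_v),\qquad\sum_v|c(y_v)-c(x_v)|\le3001Hj.$$
These bounds imply that $y_v$ survives line 5. The members of its class have weight at most $(1+1/H)^{j+1}w(x_v)\le4w(x_v)$.

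Passing to $\bar y_v$ does not increase the delay, and it changes the cost by at most the step of the class. The steps equal to $1/N$ sum to at most 1. By Lemma 3, each of the other $H$ step sizes contributes less than 3000. This completes the induction, and $\bar y$ at the root is the required solution. □

**THEOREM 1.** *For bids as in Sec. 3 and a concave non-increasing $u$, a solution with loss at most $\epsilon c^\star_{\max}$ can be found with probability at least $0.99$ in time $\tilde O(n+N/\epsilon^2)$.*

PROOF. Let $\phi$ be the convex function that interpolates the greedy solutions. A solution with delay $d$ in its domain costs at least $\phi(d)$, and $u-\phi$ is concave. Find the greedy solution of highest satisfaction. If $t$ lies on neither of its adjacent edges, then it is at least as good as $\hat s$. We therefore run BAG on these at most two edges and return the best solution seen. By Lemma 4, the error is $E=5+3001H(H+1)$. Eq. (1) gives $3001H^2\le L=\tilde O(1/\epsilon)$.

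There are $\tilde O(1)$ pairs $(G,D)$ and $O(H^2)$ classes per node. A class meets a run in at most two contiguous parts, so a leaf takes time $\tilde O(n_i+L)$. A node of height $j\ge1$ has $\tilde O(R_{j-1}^2)=\tilde O(2^jL^2)$ candidates, and there are $N/2^j$ such nodes. The total is $\tilde O(n+NL^2)$. □

**Piecewise linear and stepwise functions.** Suppose that $u$ has $K$ linear pieces, possibly with jumps. Extend each piece to the left by its supremum and to the right by $-\infty$. Then $u$ is the maximum of $K$ concave non-increasing functions. Solving for each of them gives the guarantee of Theorem 1 in time $\tilde O(K(n+N/\epsilon^2))$. A hard deadline is the case $K=1$.

## 5. ARBITRARY USER FUNCTIONS

For an arbitrary $u$, the optimum may lie near any edge of the convex Pareto curve, and running BAG on every edge is too slow. We first show that almost all shifts of $x$ lie close to the multiples of one number. This structure lets us treat all edges in one sweep.

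Call a quantity *moderate* if its absolute value is at most $L^{O(1)}$, with an absolute constant in the exponent. Put $\eta=L^{-6}$.

**LEMMA 5.** *If $J_1,J_2,\dots$ are disjoint sets of strides with $|\sigma(x_{J_k})|\le1$ for all $k$, then $\sum_k|\sigma(x_{J_k})|<8L^2$.*

PROOF. Suppose otherwise. Then $\nu(x)>0$, so $a$ is not good and $c(a)>F+5$. Drop the set containing the stride in which $a$ and $a'$ differ. The remaining sets of one sign have total absolute shift at least $3L^2$. Sort them by increasing $r(x_J)/|\sigma(x_J)|$.

Start from $a$ if the sign is negative, and from $a'$ if it is positive. Both have excess 0. Copy the sets from $x$ in order until the cost enters $[F+1,F+2]$. The copied sets have total absolute shift at most $L+2$, so their excess is at most $(L+2)(L+5)/(3L^2)\le1$. The result is good by (G2). Its movement is at most $\nu(x)-(3L^2-L-2)+L<\nu(x)$, a contradiction. □

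**LEMMA 6.** *For some $g\in[1/(8L),L]$, all but moderately many shifts $\sigma(x_i)$ are within $2\eta$ of $g\mathbb Z$.*

PROOF. Put $Z=4L^5/\eta$ and $P=L^4(Z+ZL/\eta+1)$. Round the shifts toward zero to multiples of $\eta/(4P)$. Let $\Sigma$ be the set of rounded values that occur at least $16L^2P/\eta$ times. Only moderately many strides have rounded values outside $\Sigma$.

Suppose that $\Sigma$ has no element $\le-\eta$. Then only moderately many shifts are below $-1$. By Lemma 5, the other negative shifts have a moderate sum. Since $|\sigma(x)|\le L$, the movement $\nu(x)$ is moderate. So only moderately many shifts exceed $2\eta$ in absolute value, and $g=1$ works. The same argument applies if $\Sigma$ has no element $\ge\eta$. Assume from now on that it has both.

We claim that *no signed sum of at most $L^4$ elements of $\Sigma$, with repetitions allowed, has absolute value in $[\eta,1/2]$.* For a nonzero $s\in\Sigma$, choose $s'\in\Sigma$ of the opposite sign with $|s'|\ge\eta$. Dirichlet's theorem gives $1\le q\le Z$ and $0\le p\le ZL/\eta+1$ with $|qs+ps'|\le\eta/(4L^4)$. So $-s$ can be replaced by $(q-1)s+ps'$ with at most this error.

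A signed sum violating the claim is therefore within $\eta/4$ of an ordinary sum of at most $P$ elements. This sum can be realized by $16L^2/\eta$ disjoint sets of strides, each with a further error of at most $\eta/4$. Each set has absolute shift in $[\eta/2,1]$, contradicting Lemma 5. This proves the claim.

In particular, some $s_0\in\Sigma$ exceeds $1/2$. For each $s\in\Sigma$, Dirichlet's theorem gives $1\le q\le2L$ and $|p|\le4L^2+1$ with $|qs-ps_0|\le1/2$. By the claim, this value is below $\eta$. So $|s-f_ss_0|<\eta$ for the fraction $f_s=p/q$. If the reduced denominators of these fractions have least common multiple $q_0\le4L$, take $g=s_0/q_0$.

Otherwise, some of the denominators have least common multiple $q_1\in(4L,8L^2]$. Their fractions generate a cyclic group of order $q_1$ modulo 1. Hence some sum of at most $q_1$ of them equals $1/q_1+e$, where $e$ is an integer with $|e|\le q_1(2L+1)+1$. The corresponding signed sum $\sum s-es_0$ has at most $L^4$ terms. It lies within $8L^2\eta$ of $s_0/q_1\in[1/(16L^2),1/4]$, contradicting the claim. □

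Our second algorithm, Lattice Anchor Sweep (LAS), tries every multiple $g$ of $\eta^2$ in $[1/(8L),L]$. For each $g$, it sweeps through the greedy solutions. It uses a moderate integer $B$, fixed in the proof of Lemma 7, and $W=2BL+8L^2+20$.

**Levels and blocks.** Let $a$ be the current greedy solution, and let $o_i$ be $c(a_i)$ rounded down to a multiple of $\eta$. A point $p\in X_i$ is *regular*, with *level* $m(p)\in\mathbb Z$, if
$$|c(p)-o_i-g\,m(p)|\le4\eta.$$
The point $a_i$ is regular with level 0, and two levels differ by at most $\Lambda=18L^2$. A *block* between two solutions is a set of at most $2\Lambda$ strides on which both are regular and have the same total level. Their costs on a block differ by at most $16\Lambda\eta\le1$.

**Anchors.** Write $V_\mu=c+\mu d$. A *$\mu$-anchor* is a solution $y$ of regular points with $|m(y)|\le\Lambda$ such that, for some real $\pi$, every $y_i$ minimizes $V_\mu+\pi m$ among the regular points of $X_i$. The greedy solution $a$ is a $\lambda$-anchor, with $\pi=0$.

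Besides $a$, LAS maintains one $\mu$-anchor for each $\mu$ in a grid of $\tilde O(W)$ values from $1/\Omega$ to $\Omega$, with consecutive ratios at most $1+1/W$. Here $\Omega=(NUL)^{O(1)}$ exceeds $NLQ$ and is large enough for this range to contain all greedy multipliers.

**Patches.** Fix an ordered pair $(y,y')$ of anchors, possibly equal. A *patch* consists of a set $S$ of at most $B$ strides and a point $p_i\in X_i$ for each $i\in S$. Its first and second *ends* are the solutions obtained by completing it with $y$ and with $y'$. It is *balanced* if $y$ and $y'$ have the same total level outside $S$. With $[p]=\lfloor2Bc(p)\rfloor$, its *label* is
$$\sum_{i\in S}\bigl(1,\ [p_i]-[y_i],\ [p_i]-[y'_i],\ m(y_i)-m(y'_i)\bigr).$$
The label determines whether a patch is balanced. If two patches have the same label, the costs of their corresponding ends differ by at most 1.

For each pair and label, LAS stores a patch whose first end is fastest. At every step of the sweep, it considers the segment joining the two ends of each stored balanced patch. It *lists* the first end, together with the points of this segment whose cost is an integer within $W$ of the cost of that end. For a segment of constant cost, it lists only the first end.

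**LEMMA 7.** *Every listed point can be turned into a solution with no larger delay and with cost larger by at most 1. For a suitable moderate $B$, some listed point has delay at most $t$ and cost at most $F+13$.*

PROOF. Lemma 2 splits the strides outside a balanced patch into blocks between $y$ and $y'$. Each block defines a segment. Marking the same fraction of each segment and applying Lemma 1 proves the first claim.

For the second claim, round the $g$ of Lemma 6 up to a multiple of $\eta^2$, and consider the step of the sweep at which $d(a)\le t\le d(a')$. Rounding $g$ and rounding the offsets each add at most $\eta$ to the distances in Lemma 6. So $x$ has only moderately many irregular points.

*The level of $x$.* Let $T$ be the total level of the regular points of $x$. Split their strides into blocks between $x$ and $a$ and a remainder, by Lemma 2. By Lemma 5, the blocks have total absolute shift below $8L^2$. Hence the remainder has moderate shift. This shift is within $5\eta(2\Lambda+|T|)$ of $gT$, so $T$ is moderate.

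*Moving to an anchor.* Let $y$ be a $\mu$-anchor. On the strides where $x$ is regular, the total levels of $x$ and $y$ differ moderately. Split these strides into blocks and a moderate remainder, and let $z(y)$ be $x$ with $y$ copied on all the blocks. By the definition of an anchor,
$$V_\mu(z(y))\le V_\mu(x).\tag{2}$$
By Lemma 5, $|c(z(a))-c(x)|\le8L^2$.

*Comparing two anchors.* Take anchors $y^1,y^2$ with multipliers $\mu_1<\mu_2$, and put $z^k=z(y^k)$. All but moderately many strides were copied in both constructions. Split those strides into blocks between $y^1$ and $y^2$, called *pure*, and a moderate remainder. Let $S$ consist of all strides outside the pure blocks. Its size has a moderate bound that does not depend on $W$, and we define $B$ to be this bound.

On $S$, the solutions $z^1,z^2$ agree wherever $x$ is irregular. On the rest of $S$ they are regular and have the same total level, so that part splits into blocks with no remainder.

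Switching from $y^1$ to $y^2$ on any set where their total levels agree gives $\Delta c+\mu_1\Delta d\ge0\ge\Delta c+\mu_2\Delta d$. Therefore
$$\Delta d\le0,\qquad\mu_1|\Delta d|\le\Delta c\le\mu_2|\Delta d|.\tag{3}$$
Applied to the pure blocks, this yields
$$c(z^2)\ge c(z^1)-BL.\tag{4}$$

*Choosing the pair.* Call a solution *close* if it differs from some anchor $y$ in at most $B$ strides. The pair $(y,y)$ then lists a point with no larger delay and with cost larger by at most 1. Every $z(y)$ is close.

Order the anchors by multiplier, ignoring any grid anchor whose multiplier equals $\lambda$. Call $z(y)$ *fast* if its delay is at most $d(x)$. The last one is fast by (2), since delays are multiples of $1/Q$ and $\Omega>NLQ$. The first one costs at most $c(x)+1$ by (2), so we are done if it is fast.

Otherwise, there are adjacent anchors $y^1,y^2$ for which $z^2$ is fast and $z^1$ is not. Put
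$$\alpha_1=d(z^1)-d(x),\quad\alpha_2=d(x)-d(z^2),\quad b_1=c(x)-c(z^1),\quad b_2=c(z^2)-c(x).$$
We are done if $b_2\le0$, so assume $b_2>0$. Either $\lambda\le\mu_1$ or $\lambda\ge\mu_2$. Comparing with $z(a)$ through (4) shows that $b_k\le BL+8L^2$ for some $k\in\{1,2\}$. Fix this $k$.

By (2), $b_1\ge\mu_1\alpha_1$ and $b_2\le\mu_2\alpha_2$, so $\alpha_1b_2\le(1+1/W)\alpha_2b_1$. The point of delay $d(x)$ on the segment $z^1z^2$ therefore has cost
$$c(x)+\frac{\alpha_1b_2-\alpha_2b_1}{\alpha_1+\alpha_2}\le c(x)+\frac{\min\{b_1,b_2\}}W\le c(x)+1.$$
Apply Lemma 1 to the blocks between $z^1$ and $z^2$. We obtain a solution $\tilde x$ with $d(\tilde x)\le t$ and $c(\tilde x)\le c(x)+2$. Also $c(\tilde x)\ge F\ge c(x)-5$.

*Finding a listed point.* The restriction $\tilde x_S$ is a balanced patch. Let $e^1,e^2$ be its completions by $y^1,y^2$. Switching some pure blocks turns $e^1$ into $\tilde x$, and switching the others gives $e^2$. By (3), $c(e^1)\le c(\tilde x)$ and $d(e^2)\le d(\tilde x)$. Since $e^2$ is close, we are done if $c(e^2)\le c(\tilde x)+5\le F+12$.

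Otherwise, order the pair with $y^k$ first, and take the stored patch with the same label as $\tilde x_S$. Let $\hat e$ be its first end. Its segment contains a point $p$ with integer cost in $[c(\tilde x)+3,c(\tilde x)+4]$. Since
$$|c(e^k)-c(\tilde x)|\le BL+b_k+5\le W-15,$$
we have $|c(p)-c(\hat e)|\le W$, so $p$ is listed.

By (3), a switch between these adjacent anchors, or a fraction of one, changes $V=V_{\mu_k}$ by at most $|\Delta c|/W$ in absolute value. Hence
$$V(p)\le V(\hat e)+1\le V(e^k)+2\le V(\tilde x)+3.$$
As $c(p)\ge c(\tilde x)+3$, it follows that $d(p)\le d(\tilde x)\le t$. Finally, $c(p)\le F+11$. □

We can now prove the main theorem.

**THEOREM 2.** *For bids as in Sec. 3 and any non-increasing $u$, a solution with loss at most $\epsilon c^\star_{\max}$ can be found deterministically in time $\tilde O(n/\epsilon^{O(1)})$.*

PROOF. Evaluate $u(d)-c$ at every listed point. Replay the sweep up to the best one and turn it into a solution. Since $u$ is non-increasing, Lemma 7 gives error 14, and so $L=O(1/\epsilon)$. It remains to maintain the anchors and the patches.

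Fix $g$ and $\mu$. For each stride, compute the lower convex hull of the pairs $(m(p),V_\mu(p))$ over its regular points. Keep the edges of all these hulls in a search tree, ordered by slope. Each prefix of this order defines a solution whose points minimize $V_\mu+\pi m$ for a common $\pi$. The empty prefix has total level at most 0, and the full prefix has total level at least 0. Each edge adds between 1 and $\Lambda$. So the shortest prefix with non-negative total level is an anchor.

The offset $o_i$ only decreases, so it changes at most $L/\eta$ times. Each time, we rebuild the hull of stride $i$ from its runs in time $\tilde O(n_iL^{O(1)})$. At the old threshold in the order, the total level changes by at most $\Lambda$. Moving the threshold across $O(\Lambda)$ edges restores the anchor. Thus each greedy step changes $O(\Lambda)$ strides of each anchor.

For each pair of anchors, keep a balanced binary tree over the strides. For each label, a node stores a patch within its strides that minimizes $\sum(d(p_i)-d(y_i))$. A leaf needs only a fastest point for each value of $[p]$, and these points are precomputed. There are moderately many labels, so a table is obtained from its children's tables in moderate time. A change in one stride affects $O(\log N)$ tables.

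There are $\tilde O(L^{O(1)})$ values of $g$ and pairs of anchors, and $\tilde O(n)$ greedy steps. Each step lists moderately many points per pair. The total time is $\tilde O(nL^{O(1)})$. □

**Quadratic dependence on $1/\epsilon$.** Our third algorithm, Local Hull Merging (LHM), is faster for small $\epsilon$ but measures the loss in the $\ell_4$ norm. Below, a *hull* is a lower convex hull with delay viewed as a function of cost. The original coordinates of partial solutions are multiples of $1/Q$ and are at most $NU$. So the magnitudes of nonzero slopes lie within a factor $(NUL)^{O(1)}$ of each other.

**LEMMA 8.** *Let $0<\theta\le1$. The hull of a set of partial solutions in a cell of width 1 can be thinned to $\tilde O(1/\theta)$ vertices so that every member of the set is matched by a point on the thinned hull with no larger delay and with cost within $\theta^2$.*

PROOF. Partition the possible slopes into $\tilde O(1/\theta)$ intervals. Zero is on its own, and in every other interval the sign is fixed and the magnitudes differ by a factor of at most $1+\theta$. Keep the two ends of the hull, every vertex where the slope changes interval, and both ends of every edge whose cost range contains a multiple of $\theta$.

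Project the given member onto the original hull at the same cost. If its edge is kept, we are done. Otherwise it lies on a stretch of cost length at most $\theta$ whose slopes are in one interval. Take the point with the same delay on the chord of this stretch. The cost distances of the two points from the start of the stretch are at most $\theta$ and within a factor $1+\theta$. So they differ by at most $\theta^2$. □

LHM uses the random tree of Fig. 1 and builds a list $Y_v$ at each node. At leaf $i$, the list is $X_i$. At an internal node with $s$ strides, it has two parts.

1. Merge by slope the hulls of the sets $\{p\in X_i:c(p)\le1\}$ for $i\in v$, provided that none is empty. Record the partial solutions visited, advancing one edge at a time.
2. For every power of two $b\in[2,2L]$, thin the hull in each unit cell of each child's list, using $\theta_b=(b/2L)^2$. Take every pair of cells $k,k'$, one from each child, with $k,k'\le5Hs^{3/4}b$ and $|k-k'|\le13Hs^{1/4}b$. Merge their thinned hulls in the same way.

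Each merge traces the hull of a Minkowski sum, and consecutive recorded solutions differ in cost by at most 1. LHM returns the best solution at the root.

**THEOREM 3.** *For bids as in Sec. 3 and any non-increasing $u$, LHM finds a solution with loss at most $\epsilon\|c^\star\|_4$ with probability at least $0.99$ in time $\tilde O(n+N/\epsilon^2)$.*

PROOF. Let $\beta_v$ be the $\ell_4$ norm of the stride costs of $\hat s_v$. At the root it is at most $L$. Call $v$ *heavy* if $\beta_v>1$, and in that case let $b_v$ be the least power of two that is at least $\beta_v$. Over the heavy nodes of one height,
$$\sum_v\theta_{b_v}^2\le\sum_v\beta_v^4/L^4\le1.\tag{5}$$

Let $v$ be a heavy node with $s$ strides and children $v_1,v_2$. By Hölder's inequality, the costs in $\hat s_v$ have sum at most $s^{3/4}b_v$ and $\ell_2$ norm at most $s^{1/4}b_v$. Condition on the unordered pairs of strides at corresponding positions in the two children. Each pair is then oriented independently. Hoeffding's inequality gives
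$$|c(\hat s_{v_1})-c(\hat s_{v_2})|\le4\sqrt H\,s^{1/4}b_v$$
for all such $v$, except with probability $4Ne^{-8H}<0.01$. Assume that this holds.

We transform $\hat s$ in rounds, never increasing its total delay. In round 0, consider the maximal non-heavy nodes that are internal. Replace the part in each of them by the point of equal cost on the hull of part 1. Apply Lemma 1 with the laminar family given by the tree. These parts now belong to their lists, and the cost of each of these nodes and their ancestors has changed by at most 1.

In round $j\ge1$, consider the heavy nodes $v$ of height $j$. Inductively, the parts in the children of $v$ belong to their lists, and each has cost within $3j-2$ of its cost in $\hat s$. So their cells are among the pairs examined for $b=b_v$. By Lemma 8, the merged hull has a point whose delay is at most that of their sum and whose cost is within $2\theta_{b_v}^2$ of it. Take this point for every such $v$, and apply Lemma 1 again. The new parts belong to the lists $Y_v$. By (5), the cost of every node of height at least $j$ changes by at most 3. After round $H$, the root list contains a solution with error at most $3H+1$. Hence $L=\tilde O(1/\epsilon)$.

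For each $b$, a node with $s$ strides examines $O(H^2sb^2)$ pairs of cells, and each merge takes time $\tilde O(L^2/b^2)$. Its list is thus built in time $\tilde O(\sum_{i\in v}n_i+sL^2)$, which also covers computing the hulls of its children's cells. Summing over the tree gives $\tilde O(n+NL^2)$. □

The randomized algorithms only output valid solutions, so repetition makes their failure probability exponentially small.

## 6. EVALUATION

Our comparison is analytical, and we report no experiments. Table 2 gives each guarantee, along with the time needed to ensure a loss of $\epsilon c^\star_{\max}$. The last column uses $c^\star\le Nc^\star_{\max}$ and $\|c^\star\|_4\le N^{1/4}c^\star_{\max}$. The exact algorithm of [17] is applied after rounding the costs to integers of size $O(N/\epsilon)$.

**Table 2: Loss and running time, up to polylogarithmic factors.**

| Algorithm | Setting | Loss | Time | Time for loss $\epsilon c^\star_{\max}$ |
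|---|---|---|---|---|
| CBNU [15] | any $u$ | $\epsilon c^\star+N\epsilon'$ | pseudo-polynomial | pseudo-polynomial |
| [2] | deadline, point bids | $\epsilon c^\star$ | $n+N/\epsilon^2$ | $n+N^3/\epsilon^2$ |
| [17], randomized | deadline, point bids | $\epsilon c^\star_{\max}$ | $n+N^3/\epsilon^2$ | $n+N^3/\epsilon^2$ |
| BAG, randomized | concave $u$ | $\epsilon c^\star_{\max}$ | $n+N/\epsilon^2$ | $n+N/\epsilon^2$ |
| LAS | any $u$ | $\epsilon c^\star_{\max}$ | $n/\epsilon^{O(1)}$ | $n/\epsilon^{O(1)}$ |
| LHM, randomized | any $u$ | $\epsilon\lVert c^\star\rVert_4$ | $n+N/\epsilon^2$ | $n+N^{3/2}/\epsilon^2$ |

BAG and LHM have the running time of [2] in more general settings, and their loss bounds are never larger. For equal stride costs, the bounds are smaller by factors of $N$ and $N^{3/4}$, respectively. For fixed $\epsilon$, the running time of LAS is optimal up to polylogarithmic factors.

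## 7. RELATED WORK

Papadimitriou and Yannakakis [11] proved that the problem with point bids is NP-hard and gave the approximation scheme on which [15] builds. Exact algorithms for multiple-choice knapsack with small integers are due to Pawlewicz [12], Zhou [18] and Vaughn [17]. After the rounding described in Sec. 6, their bounds are at least quadratic in $N$.

For 0-1 knapsack, Chen, Lian, Mao and Zhang [5] obtain relative error $\epsilon$ in time $\tilde O(n+\epsilon^{-\rho})$, where $\rho$ is the exponent of $(\min,+)$-convolution, now known to be below 2. We do not improve that bound for relative error. Faster convolution may also lower the exponent of $1/\epsilon$ in schemes that merge $N$ tables. Such a scheme would still need time $N(N/\epsilon)^\rho$ for a loss of $\epsilon c^\star_{\max}$.

Additive schemes whose error is a fraction of the largest item were formalized by Buchem et al. [4] for load balancing. Shapley–Folkman bounds [16] give an error of one whole stride, and Lemma 1 is a form of this principle obtained by pipage rounding [1].

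Several of our ingredients come from earlier work. The random tree with narrow tables is used in [17] for exact computation. Dense sumsets drive the exchange arguments of [6], and [5] uses a dichotomy between dense short sums and near-progressions that is akin to Lemma 6. Keeping both extremes of a cell prevents errors from accumulating for subset sum [3]; our local hulls extend that idea to two criteria. Square-root bounds such as Lemma 8 are classical [13]. What we add is the minimum-movement argument, which controls the adaptive grids and forces the lattice structure, and the algorithms that use these ingredients to avoid rounding every stride to accuracy $\epsilon/N$.

## 8. CONCLUSIONS

For piecewise linear bids with integer breakpoints and positive costs, user satisfaction can be maximized to within an $\epsilon$ fraction of the cost of one stride. For fixed $\epsilon$, this takes near-linear time for every non-increasing user function. For concave user functions, randomization brings the time down to $\tilde O(n+N/\epsilon^2)$. It remains open whether the same time and loss can be achieved together for arbitrary user functions. Our results do not cover bids that are not piecewise linear, or communication costs between strides.

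## 9. REFERENCES

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3), 2004.

[2] K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026. Theorem 13.

[3] K. Bringmann and V. Nakos. A fine-grained perspective on approximating subset sum and partition. In *SODA*, 2021.

[4] M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. Additive approximation schemes for load balancing problems. In *ICALP*, 2021.

[5] L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.

[6] M. Deng, C. Jin, and X. Mao. Approximating knapsack and partition via dense subset sums. In *SODA*, 2023.

[7] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In *SODA*, 2018.

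[8] J. Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33(4), 1989.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] V. F. Lev. Consecutive integers in high-multiplicity sumsets. arXiv:0806.4580, 2008.

[11] C. H. Papadimitriou and M. Yannakakis. Multiobjective query optimization. In *PODS*, pages 52–59, 2001.

[12] J. Pawlewicz. Multiple-choice knapsack with small items. In *ESA*, 2026.

[13] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[14] M. Stonebraker, P. M. Aoki, W. Litwin, A. Pfeffer, A. Sah, J. Sidell, C. Staelin, and A. Yu. Mariposa: a wide-area distributed database system. *The VLDB Journal*, 5(1), 1996.

[15] E. Tsamoura, A. Gounaris, and K. Tsichlas. Multi-objective optimization of data flows in a multi-cloud environment. In *DanaC*, 2013.

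[16] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158, 2014.

[17] T. Vaughn. Simpler algorithms for knapsack, subset sum, and min-plus convolution. arXiv:2609.37449, 2026.

[18] H. Zhou. On the structure of $(\min,+)$ convolution. arXiv:2608.13310, 2026.
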